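# Stuck between expansion and inflation: on the (in)stability of flip-flop states in Markov clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the flip-flop states of the Markov Cluster process (MCL), where inflation undoes the effect of expansion and no clustering emerges. Van Dongen conjectured in 2000 that all such states are unstable. We prove this for symmetric stochastic matrices of any size, with the standard expansion and any inflation exponent $r\ge2$, which includes the default parameters. We also bound the number of unstable directions from below.

We then show that flip-flopping can be stable for other exponents. In every dimension $n\ge3$, an open set of inputs is attracted to a state that expansion and inflation restore up to a swap of two vertices. The conjecture as literally stated, for arbitrary fixed points, remains open.

## 1 Introduction

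The Markov Cluster algorithm [1, 2, 3] is a standard tool for clustering graphs, notably protein similarity networks [4, 5, 6]. Starting from the transition matrix of a graph, it alternates two operations. **Expansion** raises the matrix to a power $\ell$, which spreads each row over the graph. **Inflation** raises each entry to a power $r>1$ and renormalizes, which concentrates each row. One round is

$$F_{\ell,r}(T)=\Gamma_r(T^\ell),\qquad \Gamma_r(Q)_{ij}=\frac{Q_{ij}^r}{\sum_k Q_{ik}^r}. \tag{1}$$

The default is $\ell=r=2$. In practice, the iterates approach a sparse matrix that both operations leave unchanged, and the clusters are read from its support.

The two operations can also cancel each other. A classical example for $\ell=r=2$ is

$$T=\frac16\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\end{pmatrix},\qquad T^2=\frac14\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad \Gamma_2(T^2)=T. \tag{2}$$

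Van Dongen called such matrices *flip-flop equilibrium states*. Those he found were all sensitive to perturbations, and he conjectured that every flip-flop state is unstable [1, 2]. Any proof that MCL generically finds a clustering must exclude attracting states of this kind, since one of them would trap an open set of inputs.

The difficulty is that flip-flop states have not been classified. They are the solutions of a large nonlinear system, and the derivative of (1) at a solution is in general not self-adjoint.

This paper gives two results.

- **Instability (Sec. 4).** For $\ell=2$ and every real $r\ge2$, the conjecture holds for all symmetric stochastic matrices. For $r>2$, it also holds for positive reversible matrices with a sufficiently spread-out row.
- **Stability (Sec. 5).** For suitable $(\ell,r)$, there is an attracting flip-flop state with $F_{\ell,r}(T)=T^\top$, where $T^\top$ is a relabelling of $T$. The conjecture is therefore false for general exponents if weighted graphs are taken up to isomorphism, or if periodic states are included.

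In the first result, symmetry is required of the stochastic matrix itself, which is stronger than coming from an undirected graph. The second uses directed graphs and large exponents.

**Related work.** Van Dongen [1, 2, 3] proved quadratic convergence near idempotent limits and showed that MCL preserves reversibility. He also exhibited periodic orbits given by permutation matrices. Inflation acts trivially on those orbits, so they are not flip-flops. We know of no earlier instability theorem covering all symmetric flip-flops, and of no earlier attractor on which inflation acts non-trivially. A recent preprint [7, Thm. A.1] asserts convergence to a fixed point for every primitive input. Our Theorem 3 shows that this cannot hold for all exponents.

Our proofs use two classical ideas. The first is the comparison of the Hermitian and skew-Hermitian parts of a Schur form, as in Kahan [8]. The second is the averaging of a small perturbation along a fast rotation.

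**Outline.** Sec. 2 gives the definitions, and Sec. 3 linearizes MCL at a reversible fixed point. Secs. 4 and 5 state the results and sketch their proofs. Complete proofs are in the appendix.

## 2 Preliminaries

**Notations.** Stochastic matrices are row-stochastic and of size $n$. A matrix is *positive* if all its entries are. We write $T_{ij}^2$ for the square of an entry and $(T^2)_{ij}$ for an entry of the square. For an operator between Euclidean spaces, $X^*$ is the adjoint and $\|X\|$ is the Hilbert–Schmidt norm.

**Flip-flops.** A *flip-flop state* is a fixed point $T$ of $F_{\ell,r}$ with $T^\ell\ne T$. A *flip-flop cycle* is a periodic orbit along which $\Gamma_r(T^\ell)\ne T^\ell$.

**Stability.** A fixed point is *unstable* if some neighborhood of it is left by orbits starting arbitrarily close to it. We use the standard linear criteria. A fixed point of a $C^2$ map is unstable if the derivative has spectral radius greater than $1$ [9, Sec. 5.1]. A fixed point of a $C^1$ map is asymptotically stable if that radius is less than $1$.

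**Reversible matrices.** A stochastic matrix is *reversible* if $\pi_iT_{ij}=\pi_jT_{ji}$ for some positive vector $\pi$. These are the transition matrices of undirected weighted graphs. Symmetric stochastic matrices are those for which $\pi$ can be taken constant.

## 3 Linearization

In this section, $\ell=2$ and $T$ is a positive reversible fixed point. We first choose a scale that removes the normalization from (1).

**Lemma 1 (Normal form).** *There is a positive vector $d\propto\pi$ such that, with $D=\operatorname{diag}(d)$, the symmetric matrices $A=DT$ and $B=DT^2$ satisfy*

$$A_{ij}=B_{ij}^r,\qquad B=AD^{-1}A,\qquad \sum_jA_{ij}=\sum_jB_{ij}=d_i. \tag{3}$$

*In particular, $B$ is positive semidefinite.*

*Proof.* Write $T_{ij}=(T^2)_{ij}^r/Z_i$. Both $T$ and $T^2$ are $\pi$-reversible, so $\pi_i^{1-r}/Z_i$ does not depend on $i$. Take $d_i=Z_i^{-1/(r-1)}$. ∎

Let $\mathcal H$ be the space of real symmetric matrices, and let $\mathbf 1\in\mathcal H$ be the all-ones matrix. Define

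$$w_{ij}^k=\frac{T_{ik}T_{kj}}{(T^2)_{ij}}=w_{ji}^k,$$

the probability that a two-step walk from $i$ to $j$ passes through $k$. For $h\in\mathcal H$ and $f\in\mathbb R^n$, set

$$(Mh)_{ij}=\sum_kw_{ij}^k(h_{ik}+h_{kj}),\qquad (Rf)_{ij}=\sum_kw_{ij}^kf_k,\qquad (Gh)_k=\sum_jT_{kj}h_{kj}.$$

**Lemma 2 (Derivative).** *Let $K=M-RG$, so that $K\mathbf 1=\mathbf 1$. The derivative at $T$ of $F_{2,r}$, restricted to reversible matrices, is conjugate to $rK$ acting on $\mathcal H/\mathbb R\mathbf 1$.*

*Proof.* Normalizing the rows of $(A_{ij}e^{h_{ij}})$ identifies $\mathcal H/\mathbb R\mathbf 1$ with the positive reversible stochastic matrices. In these coordinates, $F_{2,r}$ is

$$h_{ij}\longmapsto r\log\left(\frac1{B_{ij}}\sum_k\frac{A_{ik}A_{kj}\,e^{h_{ik}+h_{kj}}}{\sum_lA_{kl}e^{h_{kl}}}\right).$$

Differentiate at $h=0$. ∎

## 4 Unstable flip-flops: symmetric matrices

Our first main result is the following.

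**Theorem 1 (Symmetric flip-flops are unstable).** *Let $r\ge2$. Every symmetric stochastic fixed point $T\ne I$ of $F_{2,r}$ is unstable, even under reversible perturbations that preserve its support.*

*If $T$ is positive and $n\ge2$, the derivative has at least*

$$\frac1{20}\sum_{k=1}^n\left(1-\frac{T_{kk}^2}{(T^2)_{kk}}\right)^2>0 \tag{4}$$

*eigenvalues of real part greater than $r/2$, counted with multiplicity.*

The rows of a closed communicating class evolve independently of the other rows. The theorem therefore also gives instability for any fixed point that is symmetric on one such class of size at least two.

The same method applies to some non-symmetric states.

**Theorem 2 (Spread-out reversible flip-flops are unstable).** *Let $r>2$, let $T$ be a positive reversible fixed point of $F_{2,r}$, and put $\kappa=\max_i\pi_i/\min_i\pi_i$. If some row of $T$ has all its entries below $(6\kappa^2)^{-(2r-1)/(r-2)}$, then $T$ is unstable.*

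### 4.1 Sketch of proof

By Lemma 2, it suffices to find an eigenvalue of $K$ on $\mathcal H/\mathbb R\mathbf 1$ with real part greater than $1/2$. Let $q$ be the number of such eigenvalues.

We weight each edge by the triangles that contain it:

$$\tau_{ijk}=T_{ik}T_{kj}T_{ji},\qquad \omega_{ij}=\sum_k\tau_{ijk},\qquad \nu_i=\sum_j\omega_{ij},\qquad P_{ij}=\frac{\omega_{ij}}{\nu_i}.$$

Give $\mathcal H$ the inner product $\langle h,h'\rangle=\sum_{i,j}\omega_{ij}h_{ij}h'_{ij}$, and give $\mathbb R^n$ the usual one. Then $M$ is self-adjoint, and only the normalization term $RG$ is not. Put

$$U=GR,\qquad C_{ij}=B_{ij}^{r-1},\qquad c_k=\sum_jC_{kj}\frac{d_j}{d_k},\qquad \Delta=\sum_kc_k(R^*R)_{kk}.$$

We test $K$ on the $n$ perturbations that reweight a single vertex, and compare the result with the size of the skew part of $RG$. This gives the next inequality, proved in App. A.1.

**Proposition 1 (Counting inequality).** *For every $r>1$ and every positive reversible fixed point of $F_{2,r}$,*

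$$20q\ \ge\ n+4\operatorname{tr}P-4\operatorname{tr}(PT)-\operatorname{tr}(P^2)+\operatorname{tr}(U^2)-\Delta. \tag{5}$$

It remains to show that the right-hand side is positive. By (3), each row of $B$ has the same sum as its entrywise $r$-th power. When $T$ is symmetric, the sum of its $2r$-th powers is also known in terms of its diagonal entry. Interpolating between these three sums bounds every term of (5), and each vertex contributes at least the square in (4). The details are in App. A.2, and Theorem 2 is proved in App. A.3.

### 4.2 Intuition and exact computation in dimension $n=3$

Suppose one vertex becomes slightly more attractive to all its neighbors. If it is rarely an intermediate step, expansion preserves this advantage, and inflation multiplies it by $r$. The advantage can only be cancelled through the effect of the vertex on other paths and degrees. Theorem 1 says that **this feedback is too weak to stabilize a symmetric state**.

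For (2), take $f$ with $f_1+f_2+f_3=0$. Set $h_{ii}=af_i$, and $h_{ij}=bf_k$ when $\{i,j,k\}=\{1,2,3\}$. Then $K$ acts on $(a,b)$ by

$$\begin{pmatrix}11/9&1/36\\-2/9&13/18\end{pmatrix}.$$

Modulo $\mathbf 1$, it multiplies the remaining direction $h=I$ by $8/9$. The eigenvalues of $2K$ are thus $16/9$ and $(35\pm\sqrt{73})/18$, the last two being double. All five reversible directions are unstable.

## 5 Stable flip-flops: a directed triangle

Let $p_j(x)$ be the probability that a Poisson variable of mean $x$ equals $j$ modulo $3$. We show in App. B.1 that there is $\mu>0$ with

$$p_1(\mu)>p_0(\mu)>p_2(\mu),\qquad p_0(\mu)^2=p_1(\mu)p_2(\mu). \tag{6}$$

Define

$$\rho=\frac{p_0(\mu)}{p_1(\mu)},\qquad r_\ell=\frac{\log(\ell/\mu)}{\log(1/\rho)}.$$

Numerically, $\mu\approx1.85$ and $\rho\approx0.90$.

**Theorem 3 (A stable flip-flop).** *Let $\ell$ be a sufficiently large multiple of $3$, and let $|r-r_\ell|\le r_\ell^{-3}$.*

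1. *There is a positive circulant $3\times3$ stochastic matrix $T_\star$ such that*
$$F_{\ell,r}(T_\star)=T_\star^\top\ne T_\star,$$
*and $\{T_\star,T_\star^\top\}$ is a flip-flop cycle. It is asymptotically stable among all $3\times3$ stochastic matrices.*
2. *For every $n\ge3$, a nonempty open set of positive $n\times n$ stochastic matrices is attracted to a flip-flop cycle of period two. The two matrices of this cycle differ by a swap of two vertices.*

### 5.1 Sketch of proof and intuition

Consider a walk on the directed triangle $i\to i+1$ that pauses at vertex $i$ with probability $x_i/\ell$. In $\ell$ steps, it pauses an approximately Poisson number of times, with mean $\bar x=(x_0+x_1+x_2)/3$. For $\bar x$ near $\mu$, its most likely endpoint is $i-1$ and its second most likely endpoint is $i$. Inflation therefore produces the reversed triangle, with pause parameters

$$x_i'\approx\ell\left(\frac{p_0(\bar x)}{p_1(\bar x)}\right)^r.$$

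This depends only on $\bar x$: **rotation averages out the differences between vertices**, which caused the instability of Sec. 4. Moreover, (6) says that $p_0/p_1$ has a critical point at $\mu$, so **the average is forgotten to first order as well**. The choice $r=r_\ell$ makes this critical point a fixed point.

Inflation amplifies the approximation errors by a factor of order $r=O(\log\ell)$. This is harmless, since the errors are $O(1/\ell)$. The full proof, including backward steps, is in App. B.

## 6 Conclusion and outlooks

We proved van Dongen's instability conjecture for symmetric stochastic matrices with $\ell=2$ and $r\ge2$. We also showed that, for other exponents, MCL can flip-flop forever on an open set of inputs. A general instability theorem must therefore use reversibility, restrict the exponents, or distinguish fixed points from fixed points up to relabelling.

The main remaining case is that of arbitrary reversible states at the default parameters. Proposition 1 applies to them, but $\Delta$ can be large when light vertices send most of their flow to much heavier ones. The range $1<r<2$ is also open.

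# Appendix

App. A proves the instability results and App. B constructs the stable cycle. App. C contains two technical lemmas.

## A Unstable flip-flops

### A.1 Proof of Proposition 1

By (3),

$$\tau_{ijk}=\frac{A_{ij}A_{jk}A_{ki}}{d_id_jd_k},\qquad \omega_{ij}=\frac{A_{ij}B_{ij}}{d_id_j},\qquad w_{ij}^k=\frac{\tau_{ijk}}{\omega_{ij}}.$$

Since $\tau$ is symmetric in its three indices,

$$\langle h',Mh\rangle=\sum_{i,j,k}\tau_{ijk}h'_{ij}(h_{ik}+h_{kj})$$

is symmetric in $h$ and $h'$. Thus $M=M^*$.

**Step 1: the skew part.** Let $S=(K-K^*)/2$. It is the skew part of $-RG$, so

$$2\|S\|^2=\|RG\|^2-\operatorname{tr}\big((RG)^2\big)=\operatorname{tr}(R^*R\,GG^*)-\operatorname{tr}(U^2). \tag{7}$$

We have $(G^*f)_{ij}=(f_iT_{ij}+f_jT_{ji})/(2\omega_{ij})$. Using $T_{ij}T_{ji}/\omega_{ij}=C_{ij}$ and $T_{ij}/T_{ji}=d_j/d_i$ to expand $\langle G^*f,G^*f\rangle$, we get

$$GG^*=\tfrac12\big(\operatorname{diag}(c)+C\big).$$

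With $u_{ik}=A_{ik}/(d_id_k)$, we also have

$$(R^*R)_{kl}=\sum_{i,j}\frac{\tau_{ijk}\tau_{ijl}}{\omega_{ij}}=\sum_{i,j}C_{ij}A_{jk}A_{il}\,u_{ik}u_{jl},\qquad U_{ik}=u_{ik}\sum_jC_{ij}A_{jk}. \tag{8}$$

The weight $C_{ij}C_{kl}A_{jk}A_{il}$ is invariant under $(i,j,k,l)\mapsto(j,i,l,k)$, which exchanges $u_{ik}$ and $u_{jl}$. The inequality $2u_{ik}u_{jl}\le u_{ik}^2+u_{jl}^2$ therefore yields

$$\operatorname{tr}(R^*R\,C)=\sum_{i,j,k,l}C_{ij}C_{kl}A_{jk}A_{il}\,u_{ik}u_{jl}\le\sum_{i,j,k,l}C_{ij}C_{kl}A_{jk}A_{il}\,u_{ik}^2=\operatorname{tr}(U^2).$$

Substituting in (7) gives

$$4\|S\|^2\le\Delta-\operatorname{tr}(U^2). \tag{9}$$

**Step 2: a test operator.** Define $E:\mathbb R^n\to\mathcal H$ by $(Ef)_{ij}=f_i+f_j$, and let $N=\operatorname{diag}(\nu)$. From the definitions,

$$ME=E+2R,\qquad GE=I+T,\qquad E^*E=2N(I+P),\qquad E^*R=2NP.$$

In particular, $KE=E+R(I-T)$.

Let $W=\frac12EN^{-1}E^*$. It is positive semidefinite, and its nonzero eigenvalues are those of $I+P$. They are at most $2$, since $P$ is stochastic. Moreover, $W\mathbf 1=2\cdot\mathbf 1$ and

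$$\operatorname{tr}(WK)=\tfrac12\operatorname{tr}(N^{-1}E^*KE)=\operatorname{tr}(I+P)+\operatorname{tr}\big(P(I-T)\big).$$

Let $W_0$ and $K_0$ be the compressions of $W$ and $K$ to $\mathbf 1^\perp$. Since $K\mathbf 1=\mathbf 1$, the operator $K_0$ represents $K$ on $\mathcal H/\mathbb R\mathbf 1$. The operator $W$ is block diagonal on $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$. Removing the first block gives

$$\operatorname{tr}\big(W_0(K_0-\tfrac12I)\big)=\tfrac12(n+\operatorname{tr}P-2)+\operatorname{tr}P-\operatorname{tr}(PT), \tag{10}$$

$$\|W_0\|^2=n+2\operatorname{tr}P+\operatorname{tr}(P^2)-4. \tag{11}$$

**Step 3: counting.** In the maximum-entry norm, $M$ has operator norm at most $2$, while $R$ and $G$ have norm at most $1$. All eigenvalues of $K$, and hence of $K_0$, thus have modulus at most $3$. The skew part of $K_0$ is a compression of $S$. By Lemma 3,

$$4\operatorname{tr}\big(W_0(K_0-\tfrac12I)\big)\le20q+\|W_0\|^2+4\|S\|^2.$$

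Inserting (9), (10) and (11) proves (5). ∎

### A.2 Proof of Theorem 1

At a fixed point, $T$ and $T^2$ have the same support. If $T$ is symmetric, then $(T^2)_{ii}>0$, so the relation $T_{ij}>0$ is reflexive, symmetric and transitive. Thus $T$ is a direct sum of positive blocks, on which $F_{2,r}$ acts separately. As $T\ne I$, one block has size at least two. We may therefore assume that $T$ is positive and $n\ge2$.

All $d_i$ now equal one number $d$. With $m_k$ as in Lemma 4, put

$$\beta_k=B_{kk},\qquad \sigma_k=m_k(r+1),\qquad \theta_k=\beta_k^{r+1}/d.$$

Since $B=A^2/d$, we have $m_k(2r)=\beta_k$. Lemma 4, with log-convexity between $r$ and $2r$, gives $\beta_k\ge1$ and $1\le\sigma_k\le\beta_k^{1/r}$. As $r\ge2$,

$$1\le\sigma_k^2\le\beta_k,\qquad \theta_k\le\frac{\beta_k^{2r-1}}d=\frac{T_{kk}^2}{(T^2)_{kk}}<1. \tag{12}$$

We use two further facts. First, $B_{ij}\le\sqrt{\beta_i\beta_j}$, because $B$ is positive semidefinite. Second, the weights $a_{ij}=T_{ij}^2$ are symmetric, with row sums $\beta_i/d$. By the weighted AM–GM inequality, for positive $x_1,\dots,x_n$ and $0\le s\le1$,

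$$\sum_{i,j}a_{ij}x_i^sx_j^{1-s}\le\sum_k\frac{x_k\beta_k}d. \tag{13}$$

**The terms involving $P$.** Here $P_{ij}=B_{ij}^{r+1}/(d\sigma_i)=T_{ij}B_{ij}/\sigma_i$. Using (13),

$$\operatorname{tr}P=\sum_k\frac{\theta_k}{\sigma_k},$$

$$\operatorname{tr}(PT)=\sum_{i,j}a_{ij}\frac{B_{ij}}{\sigma_i}\le\sum_k\frac{\beta_k^2}d\le\sum_k\frac{\theta_k}{\beta_k},$$

$$\operatorname{tr}(P^2)\le\sum_{i,j}a_{ij}\frac{\beta_i\beta_j}{\sigma_i\sigma_j}\le\sum_k\frac{\beta_k^3}{d\sigma_k^2}\le\sum_k\frac{\theta_k}{\sigma_k^2}.$$

**The term involving $U$.** By (8), Lemma 4 and $2r-1\ge r+1$,

$$U_{kk}=\frac{\beta_k^r}d\,m_k(2r-1)\ge\frac{\theta_k\sigma_k}{\beta_k}.$$

The entries of $U$ are nonnegative, so $\operatorname{tr}(U^2)\ge\sum_k\theta_k^2\sigma_k^2/\beta_k^2$.

**The term $\Delta$.** Since $1\le r-1\le r$, Lemma 4 gives $c_k=d\,m_k(r-1)\le d$. Also, $C_{ij}\le(\beta_i^{r-1}+\beta_j^{r-1})/2$. By (8),

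$$(R^*R)_{kk}=\sum_{i,j}C_{ij}a_{ik}a_{jk}\le\frac{\beta_k}d\sum_i\beta_i^{r-1}a_{ik}.$$

Applying (13) with $x_k=\beta_k^r$ gives

$$\Delta\le\sum_{i,k}a_{ik}\beta_i^{r-1}\beta_k\le\sum_k\theta_k.$$

**Conclusion.** By (5), we have $20q\ge\sum_k\phi(\theta_k,\sigma_k,1/\beta_k)$, where

$$\phi(\theta,\sigma,z)=1-\theta+\frac{4\theta}\sigma-4\theta z-\frac\theta{\sigma^2}+\theta^2\sigma^2z^2.$$

For $0<\theta<1$, $\sigma\ge1$ and $0\le z\le\sigma^{-2}$, we have $\partial_z\phi\le-4\theta+2\theta^2<0$. Hence

$$\phi(\theta,\sigma,z)\ge\phi(\theta,\sigma,\sigma^{-2})=1-\theta+4\theta\Big(\frac1\sigma-\frac1{\sigma^2}\Big)-\frac{\theta(1-\theta)}{\sigma^2}\ge(1-\theta)^2.$$

Together with (12), this shows that $q$ is at least (4), so $q\ge1$. By Lemma 2, the derivative has $q$ eigenvalues of real part greater than $r/2\ge1$. The map is smooth near a positive matrix, so $T$ is unstable. ∎

### A.3 Proof of Theorem 2

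Let $\beta=\max_{i,j}B_{ij}$ and $\eta=\kappa\beta^{r+1}/d_{\min}$. By (3), every row of $B$ has an entry at least $1$. Hence $\beta\ge1$ and $d_k\ge1/\max_jT_{kj}$ for each $k$.

As $B$ is positive semidefinite, $\beta=B_{kk}$ for some $k$. Then $\beta\ge A_{kk}^2/d_k\ge\beta^{2r}/d_{\max}$. The hypothesis now gives

$$\eta\le\kappa^2d_{\max}^{-(r-2)/(2r-1)}<\tfrac16.$$

By Lemma 4, $\nu_i\ge m_i(r+1)/d_{\max}\ge1/d_{\max}$ and $c_k\le d_{\max}\,m_k(r-1)\le d_{\max}$. By (8) and (3), $(R^*R)_{kk}\le\beta^{r-1}B_{kk}^2/d_k^2$. It follows that

$$T_{ij}\le\eta,\qquad P_{ij}\le\eta,\qquad c_k(R^*R)_{kk}\le\eta.$$

Since $P$ is stochastic, each of $\operatorname{tr}(PT)$, $\operatorname{tr}(P^2)$ and $\Delta$ is at most $n\eta$. Thus (5) gives $20q\ge n(1-6\eta)>0$, and Lemma 2 gives instability. ∎

## B Stable flip-flops

### B.1 The critical point

Let $a=e^{-3x/2}$ and $\varphi=\sqrt3x/2$. Fourier inversion on $\mathbb Z_3$ gives

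$$p_j(x)=\tfrac13\big(1+2a\cos(\varphi-2\pi j/3)\big).$$

For $\pi/3<\varphi<2\pi/3$, we have $p_1>p_0>p_2$. At $\varphi=\pi/3$ we have $p_0=p_1>p_2$, and at $\varphi=2\pi/3$ we have $p_1>p_0=p_2$. Hence $p_0^2-p_1p_2$ changes sign in between, which proves (6).

Since $p_j'=p_{j-1}-p_j$, at $x=\mu$ we obtain

$$\Big(\log\frac{p_0}{p_1}\Big)'=\frac{p_2}{p_0}-\frac{p_0}{p_1}=0,\qquad \frac{p_2}{p_1}=\rho^2. \tag{14}$$

### B.2 Proof of Theorem 3

Indices are in $\mathbb Z_3$, and all implicit constants are absolute. By assumption, $r\asymp\log\ell$ and $\ell\rho^r=\mu(1+O(r^{-3}))$.

**Step 1: expansion.** Parametrize stochastic matrices by $x,y\in\mathbb R^3$:

$$T_{ii}=\frac{x_i}\ell,\qquad T_{i,i-1}=\frac{y_i}\ell,\qquad T_{i,i+1}=1-\frac{x_i+y_i}\ell.$$

Let $J$ be the permutation matrix with $J_{i,i+1}=1$, and write $T=J+V/\ell$. Since $J^3=I$,

$$T^3=I+\frac{3L}\ell+O(\ell^{-2}),\qquad L=\frac13\sum_{s=0}^2J^s(VJ^{-1})J^{-s}.$$

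Row $i$ of $VJ^{-1}$ has entries $x_i$, $-x_i-y_i$ and $y_i$ in columns $i-1$, $i$ and $i+1$. With $\bar x,\bar y$ the averages of $x,y$, it follows that

$$L=\bar x(J^{-1}-I)+\bar y(J-I).$$

Raising $T^3$ to the power $\ell/3$ gives

$$T^\ell=e^L+O(1/\ell). \tag{15}$$

This holds uniformly for complex $(x,y)$ in any bounded set. By Cauchy's estimates, it also holds for the first derivatives in $(x,y)$. When $\bar y=0$, we have $(e^L)_{i,i-j}=p_j(\bar x)$.

**Step 2: inflation.** Consider the box

$$\mathcal B=\{(x,y):\ |x_i-\mu|\le r^{-2},\ \ 0\le y_i\le\ell^{-1/2}\text{ for all }i\},$$

and set

$$a_i=\frac{(T^\ell)_{ii}}{(T^\ell)_{i,i-1}},\qquad b_i=\frac{(T^\ell)_{i,i+1}}{(T^\ell)_{i,i-1}}.$$

Note that $\ell^{-1/2}=O(r^{-4})$. By (14), (15) and Taylor's formula, uniformly on $\mathcal B$,

$$\log a_i=\log\rho+O(r^{-4}),\qquad \partial_x\log a_i=O(r^{-2}),\qquad \log b_i=2\log\rho+O(r^{-2}). \tag{16}$$

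All other first derivatives of $\log a_i$ and $\log b_i$ are $O(1)$.

Let $\Psi$ be $F_{\ell,r}$ followed by the relabelling $i\mapsto-i$. Since $F_{\ell,r}$ commutes with relabellings, $\Psi\circ\Psi=F_{\ell,r}\circ F_{\ell,r}$. In coordinates, $\Psi$ is

$$x'_{-i}=\frac{\ell a_i^r}{1+a_i^r+b_i^r},\qquad y'_{-i}=\frac{\ell b_i^r}{1+a_i^r+b_i^r}.$$

By (16), $x_i'=\mu+O(r^{-3})$ and $0<y_i'=O(1/\ell)$. For large $\ell$, the map $\Psi$ therefore sends $\mathcal B$ into its interior.

**Step 3: contraction.** Differentiating and using (16), we have on $\mathcal B$

$$\partial_xx'=O(1/r),\qquad \partial_yx'=O(r),\qquad \partial_xy',\ \partial_yy'=O(r/\ell).$$

In the norm $\max(\|x\|_\infty,\,r^2\|y\|_\infty)$, the Lipschitz constant of $\Psi$ on $\mathcal B$ is thus $O(1/r+r^3/\ell)$. This is below $1/2$ for large $\ell$.

Hence $\Psi$ has a unique fixed point $T_\star$ in $\mathcal B$. It lies in the interior and attracts all of $\mathcal B$. It is circulant, because $\Psi$ preserves circulant matrices and $\mathcal B$ contains some.

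On circulant matrices, the relabelling $i\mapsto-i$ is transposition. So $F_{\ell,r}(T_\star)=T_\star^\top$, and the resulting cycle is asymptotically stable. Finally, $T_\star=J+O(1/\ell)$, whereas the entries of $T_\star^\ell$ are bounded away from zero by (15). Thus $T_\star\ne T_\star^\top$, and inflation acts non-trivially at both steps. This proves part 1.

**Step 4: additional vertices.** Extend $T_\star$ to size $n$ by adding vertices whose columns are zero and whose rows equal row $0$. Let the relabelling fix these vertices. The extended matrix is a fixed point of $\Psi$.

Replacing $t^r$ by $|t|^r$ makes $\Psi$ a $C^1$ map near this point, on the affine space of matrices with unit row sums. Split the coordinates into three groups.

- *The entries $z$ of the added columns.* The same columns of $T^\ell$ are $O_{\ell,n}(|z|)$. Since $r>1$, their image under inflation has zero derivative with respect to every coordinate.
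- *The triangle.* When $z=0$, it evolves on its own. By Step 3, its derivative has spectral radius at most $1/2$.
- *The added rows.* When $z=0$ and the triangle equals $T_\star$, each added row evolves by $v\mapsto\Gamma_r(vT_\star^{\ell-1})$, up to relabelling. At the fixed point, the three inputs of $\Gamma_r$ are bounded away from zero and two of its outputs are $O(1/\ell)$. Since $T_\star^{\ell-1}$ is stochastic, this map has derivative $O(r/\ell)$.

The full derivative is block triangular, with spectral radius below $1$ once $\ell$ is large, independently of $n$. The extended fixed point therefore attracts a neighborhood of itself, and this neighborhood contains a nonempty open set of positive stochastic matrices. ∎

## C Technical lemmas

**Lemma 3 (Schur form).** *Let $K_0$ and $W_0$ act on a finite-dimensional Euclidean space, with $0\preceq W_0\preceq2I$. Suppose all eigenvalues of $K_0$ have modulus at most $3$, and exactly $q$ of them have real part greater than $1/2$. With $S_0=(K_0-K_0^*)/2$,*

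$$\operatorname{tr}\big(W_0(K_0-\tfrac12I)\big)\le5q+\tfrac14\|W_0\|^2+\|S_0\|^2.$$

*Proof.* In a suitable orthonormal basis of the complexification, $K_0=\operatorname{diag}(\lambda_a)+V$ with $V$ strictly upper triangular. Let $Y=(V+V^*)/2$. The off-diagonal entries of $Y$ and $S_0$ have the same moduli, so $\|Y\|\le\|S_0\|$. Taking real parts,

$$\operatorname{tr}\big(W_0(K_0-\tfrac12I)\big)=\sum_a(W_0)_{aa}\big(\operatorname{Re}\lambda_a-\tfrac12\big)+\operatorname{tr}(W_0Y).$$

Since $0\le(W_0)_{aa}\le2$, the sum is at most $5q$. The last term is at most $\|W_0\|\|S_0\|\le\frac14\|W_0\|^2+\|S_0\|^2$. ∎

**Lemma 4 (Row moments).** *Under (3), the function $m_k(s)=d_k^{-1}\sum_jB_{kj}^s$ is log-convex. It is at most $1$ on $[1,r]$, and it is nondecreasing and at least $1$ on $[r,\infty)$.*

*Proof.* Log-convexity is Hölder's inequality. The other claims follow from it and from $m_k(1)=m_k(r)=1$. ∎
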